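# Short Proofs of the Stability Margins in Convex Backstepping PDE Design: Volterra and Fredholm Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascencio, Astolfi and Parisini showed that an approximate Backstepping kernel is stabilizing in the $\mathcal L^2$-norm if it meets its boundary constraints exactly and its other residuals lie within an explicit margin. Their margins are reproved here with the same hypotheses and constants, for a reaction-diffusion PDE and for a first-order hyperbolic PIDE whose Fredholm transformation is invertible. The first follows from one $\mathcal L^1$–$\mathcal L^\infty$ estimate, and the second needs no Lyapunov functional. Both proofs give explicit decay rates, also when the margin is attained. For polynomial data, the associated Sum-of-Squares (SOS) programs are justified by algebraic identities, without a Positivstellensatz.

## I. INTRODUCTION

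Backstepping stabilizes a Partial Differential Equation (PDE) from its boundary through an integral change of state, whose kernel solves an auxiliary Kernel-PDE [2], [3]. Strict-feedback plants call for a Volterra operator, and plants with non-causal integral terms for a Fredholm operator [4]. The kernel is seldom available in closed form, so it matters how large an error in the Kernel-PDE can be tolerated.

This question is answered in [1]. The main result of that paper is a pair of stability margins for the residual functions [1, Props. 1 and 5], with semidefinite programs that certify the size of the residuals [1, Props. 2 and 6]. The margins are obtained by substituting the inverse transformation in a Lyapunov derivative and bounding each resulting multiple integral. The parabolic case uses the inequalities of Wirtinger, Agmon, Young and Grüss. The hyperbolic case has six cross terms and an optimized exponential weight. The programs are derived from the scalar and matrix forms of Putinar's Positivstellensatz.

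Two later works come closest to shortening these proofs. Krstic, Bhan and Shi [5, Thm. 5] give a brief energy argument for the same perturbed heat equation, with no reaction term in the target. It uses the supremum of the inverse kernel. The margin of [1] involves only an integral and a lower bound of that kernel, so it is not recovered. Hayat [6, Thm. 2.2] treats hyperbolic systems with non-local sources by weighted energies and a density argument. With an affine weight and the elementary bound (15) below, his theorem yields the hyperbolic margin. The gain-only analysis of [7] answers a different question, since it measures the distance to the exact gain rather than the residuals.

In this article the residuals are kept together as one operator, and its composition with the inverse transformation is never expanded. This has three consequences:

(i) The parabolic margin reduces to Hölder's and Poincaré's inequalities (Proposition 1).

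(ii) The hyperbolic margin follows from the extinction of the target system at time one, with no weight, integration by parts or density argument (Proposition 4).

(iii) The residual bounds needed in (i) and (ii) have explicit SOS certificates when the data are polynomial (Propositions 2 and 5).

As in [1], the Fredholm transformation is assumed invertible. The schemes of [1] for computing inverse kernels are not needed and are not revisited. Propositions 3 and 6 are supplements, on which the four results above do not depend.

Section II collects the tools. Sections III and IV treat the parabolic and hyperbolic problems. Section V gives two examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

Let $\Omega=[0,1]$, $\Omega_L=\{0\le y\le x\le1\}$ and $\Omega_U=\{0\le x\le y\le1\}$. The polynomials
$$g_1=x(1-x),\qquad g_2=y(x-y),\qquad g_3=(y-x)(1-y)$$
are non-negative on $\Omega$, $\Omega_L$ and $\Omega_U$, respectively. The norm of $\mathcal L^p(\Omega)$ is $\|\cdot\|_p$. For $p=2$ the norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

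The SOS polynomials form the cone $\Sigma_s$. The $2\times2$ matrices $ZZ^\top$, with $Z$ a polynomial matrix, form the cone $\Sigma_s^{2\times2}$. For bounded degree, membership in either cone amounts to the existence of a positive semidefinite Gram matrix. Set
$$\mathcal M_{2n}(\Omega_L)=\{s_0+s_1g_1+s_2g_2:\ s_j\in\Sigma_s,\ \deg s_0\le2n,\ \deg s_1,\deg s_2\le2n-2\}.$$
The cone $\mathcal M_{2n}(\Omega)$ is defined likewise, in the variable $x$ and without $g_2$. The sum of the absolute values of the coefficients of a polynomial $p(x,y)$ is written $[p]$.

### B. Definitions and Technical Results

Solutions are understood through the bounded perturbation theorem [8, Sec. 3.1]. If $\mathbb A$ generates a strongly continuous semigroup $\mathbb E(t)$ and $\mathbb B$ is bounded, then $\mathbb A+\mathbb B$ generates one too, and its trajectories satisfy
$$w(t)=\mathbb E(t)w_0+\int_0^t\mathbb E(s)\,\mathbb Bw(t-s)\,ds.\tag{1}$$
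They are classical solutions when $w_0$ belongs to the domain of $\mathbb A$, which is dense.

If $w\in H^1(\Omega)$ vanishes at both endpoints, then
$$\pi\|w\|\le\|w_x\|,\qquad 2\|w\|_\infty\le\|w_x\|.\tag{2}$$
The first bound is Poincaré's inequality. The second follows from $2w(x)=\int_0^xw_x-\int_x^1w_x$.

The next lemma is used only for the parabolic SOS program. Certificates based on a coefficient norm are a known device on the hypercube (see [9]).

**Lemma 1.** *If $\deg p\le2n$, then $[p]\pm p\in\mathcal M_{2n}(\Omega_L)$. If $p$ depends only on $x$, then $[p]\pm p\in\mathcal M_{2n}(\Omega)$.*

*Proof.* One has
$$1-x^2=(1-x)^2+2g_1,\qquad 1-y^2=(1-x^2)+(x-y)^2+2g_2.$$
The identity $1-(zq)^2=(1-q^2)+q^2(1-z^2)$, with $z\in\{x,y\}$, shows by induction that $1-q^2\in\mathcal M_{2n}$ for every monomial $q$ of degree at most $n$. Each monomial of $p$ is a product $qr$ of two such monomials, and
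$$2(1\pm qr)=(q\pm r)^2+(1-q^2)+(1-r^2).$$
Summing over the terms of $p$ gives the claim. ∎

## III. PARABOLIC PDE AND THE VOLTERRA OPERATOR

### A. Problem Setting

Let $\epsilon>0$ and $\lambda,c\in\mathcal C(\Omega)$. Let $K\in\mathcal C^2(\Omega_L)$ satisfy $K(x,0)=0$. The closed loop is
$$u_t=\epsilon u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=\int_0^1K(1,y)u(y,t)\,dy.$$
The Volterra transformation and its inverse are
$$w(x)=u(x)-\int_0^xK(x,y)u(y)\,dy,\qquad u=w+\mathbb V_Lw,\qquad \mathbb V_Lw(x)=\int_0^xL(x,y)w(y)\,dy.$$
Both are bounded on $\mathcal L^2(\Omega)$, so exponential decay of $w$ is equivalent to that of $u$. Two integrations by parts give the transformed system
$$w_t=\epsilon w_{xx}-c(x)w+\mathbb Du,\qquad w(0,t)=w(1,t)=0,\tag{3}$$
where $\mathbb Du(x)=\delta_1(x)u(x)+\int_0^x\delta_2(x,y)u(y)\,dy$. The residual functions are
$$\delta_1=\lambda+c+2\epsilon\frac{d}{dx}K(x,x),\qquad \delta_2=\epsilon(K_{xx}-K_{yy})-aK,\tag{4}$$
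with $a(x,y)=\lambda(y)+c(x)$. (In [1] this coefficient is printed with $c(y)$. The estimates below do not depend on the form of $a$.)

Write $\overline{\delta_1}=\max_\Omega|\delta_1|$, $\overline{\delta_2}=\max_{\Omega_L}|\delta_2|$ and $\overline\delta=\overline{\delta_1}+\overline{\delta_2}$.

### B. Stability Margin

**Proposition 1** (cf. [1, Prop. 1]). *Let $c\ge\underline c$ on $\Omega$. Let $L=\breve L-\sigma$, with $\breve L\ge0$ and a constant $\sigma\ge0$, and let $m_{0,0}=\int_{\Omega_L}\breve L$. Suppose that, for some $\theta\in[0,1]$,*
$$\overline\delta\le\min\left\{\frac{\epsilon\theta(\frac{\pi^2}4+1)+\underline c-\epsilon}{1+\sigma},\ \frac{\epsilon(1-\theta)}{m_{0,0}+\frac{\sigma+1/2}4}\right\}.\tag{5}$$
*Then every solution of (3) satisfies $\|w(t)\|\le e^{-\epsilon t}\|w_0\|$.*

*Proof.* The integral term of $\mathbb Dv$ is bounded pointwise by $\overline{\delta_2}\|v\|_1$. Hence $\mathbb D$ has norm at most $\overline\delta$ on both $\mathcal L^1$ and $\mathcal L^2$. Moreover, $\|\mathbb V_Lw\|_1\le\ell\|w\|_\infty$, where $\ell=\int_{\Omega_L}|L|\le m_{0,0}+\sigma/2$. For a classical solution, Hölder's inequality and (2) give
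$$\langle w,\mathbb Du\rangle\le\overline\delta\left(\|w\|^2+\ell\|w\|_\infty^2\right)\le\overline\delta\left(\frac1{\pi^2}+\frac\ell4\right)\|w_x\|^2\le\epsilon(1-\theta)\|w_x\|^2.\tag{6}$$
The last step uses $\pi^2>8$ and the second entry of (5). Therefore
$$\frac12\frac d{dt}\|w\|^2\le-\epsilon\theta\|w_x\|^2-\underline c\|w\|^2\le-(\epsilon\theta\pi^2+\underline c)\|w\|^2.$$
The first entry of (5) is non-negative and $\pi^2>\pi^2/4+1$, so $\epsilon\theta\pi^2+\underline c\ge\epsilon$. The estimate follows, and extends to all $w_0\in\mathcal L^2$ by density. ∎

Only the sign of the first entry of (5) has been used. Omitting the last step of (6) shows, by the same computation, that (3) is exponentially stable whenever
$$\overline\delta\,\ell\le4\epsilon\qquad\text{and}\qquad\overline\delta\left(1+\frac{\pi^2\ell}4\right)<\epsilon\pi^2+\underline c.\tag{7}$$

### C. Kernel-PDE as a Convex Optimization Problem

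Let $\lambda$ and $c$ be polynomials of degree at most $d_r$. Let $d>d_r$ be even, and set $d_2=2\lceil(d+d_r+2)/2\rceil$. With a polynomial $N$ of degree at most $d$ in place of $K$, consider
$$\begin{aligned}\text{minimize: }\ &\gamma_1+\gamma_2+\gamma_3+\gamma_4\\ \text{subject to: }\ &\gamma_1+\delta_1,\ \gamma_2-\delta_1\in\mathcal M_d(\Omega),\\ &\gamma_3+\delta_2,\ \gamma_4-\delta_2\in\mathcal M_{d_2}(\Omega_L),\\ &N(x,0)=0,\qquad\gamma_j\ge0.\end{aligned}\tag{8}$$
This is the program of [1, Prop. 2] for the residuals (4). Its auxiliary bounds $\rho$, constrained by $|\rho|\le\gamma_j$, have been set to $\pm\gamma_j$. Nothing is lost, since the cones contain the non-negative constants.

**Proposition 2** (cf. [1, Prop. 2]). *Problem (8) is a semidefinite program. Every $N$ of degree at most $d$ with $N(x,0)=0$ is feasible, with $\gamma_1=\gamma_2=[\delta_1]$ and $\gamma_3=\gamma_4=[\delta_2]$. Every feasible point certifies*
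$$\overline{\delta_1}\le\max\{\gamma_1,\gamma_2\},\qquad\overline{\delta_2}\le\max\{\gamma_3,\gamma_4\}.$$

*Proof.* The residuals are affine in $N$. Thus the constraints are affine in $N$, the $\gamma_j$ and the Gram matrices. Feasibility is Lemma 1. The bounds hold because each cone consists of polynomials that are non-negative on its domain. ∎

The following supplement shows that raising the degree always reaches the margin. It combines Lemma 1 with the classical successive approximations of [3]. For a related convergence result on power series kernels, see [10].

**Proposition 3.** *For polynomial $\lambda$ and $c$, the infimum of (8) tends to zero as $d\to\infty$. If also $c\ge\underline c>-\epsilon\pi^2/4$, there is $\gamma^*>0$, independent of $d$, such that every feasible point of cost at most $\gamma^*$ satisfies (5) for some $\sigma$ and $\theta$.*

*Proof.* Put $\xi=x+y$ and $\eta=x-y$, so that $\partial_x^2-\partial_y^2=4\partial_\xi\partial_\eta$. Define
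$$\mathbb JG=\frac1{4\epsilon}\int_\eta^\xi\!\int_0^\eta G(s,r)\,dr\,ds,\qquad G_0=-\frac1{2\epsilon}\int_{\eta/2}^{\xi/2}(\lambda+c),\qquad G_{k+1}=\mathbb J(aG_k).$$
The function $\mathbb JG$ vanishes on $y=0$ and on $y=x$, and $4\epsilon(\mathbb JG)_{\xi\eta}=G$. Hence the polynomial $N=G_0+\dots+G_n$ has $N(x,0)=0$, $\delta_1=0$ and $\delta_2=-aG_n$.

For $G=\sum b_{ij}\xi^i\eta^j$ let $|G|_*=\sum2^{i+j}|b_{ij}|$. This norm is submultiplicative and dominates $[G]$. Moreover,
$$\mathbb J(\xi^i\eta^j)=\frac{(\xi^{i+1}-\eta^{i+1})\eta^{j+1}}{4\epsilon(i+1)(j+1)},\qquad |\mathbb J(\xi^i\eta^j)|_*\le\frac{2\,|\xi^i\eta^j|_*}{\epsilon(i+j+1)}.$$
All monomials of $G_k$ have degree at least $2k+1$, so $|G_{k+1}|_*\le|a|_*|G_k|_*/(\epsilon(k+1))$. By Proposition 2, once $d\ge\deg N$ the infimum of (8) is at most
$$2|a|_*|G_0|_*\frac{(|a|_*/\epsilon)^n}{n!},$$
which tends to zero with $n$.

For the second claim, take any feasible $N$ with $\overline\delta\le1$. Integrating (4) gives
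$$N=G_0+\frac1{2\epsilon}\int_{\eta/2}^{\xi/2}\delta_1+\mathbb J(aN+\delta_2).$$
Thus $\nu(\eta)=\max_{\eta\le\xi\le2-\eta}|N|$ satisfies $\nu(\eta)\le C+C\int_0^\eta\nu$, with $C$ depending only on $\epsilon,\lambda,c$. Gronwall's inequality gives $|N|\le\kappa:=Ce^C$, and the Neumann series of the Volterra operator gives $|L|\le\kappa e^\kappa$. Choose $\sigma=\kappa e^\kappa$, so that $m_{0,0}\le\sigma$. For a fixed $\theta<1$ close to $1$, both entries of (5) then have a positive lower bound independent of $N$. Since $\overline\delta$ is at most the cost, the claim follows. ∎

## IV. HYPERBOLIC PIDE AND THE VOLTERRA-FREDHOLM OPERATOR

### A. Problem Setting

For continuous kernels $P$ on $\Omega_L$ and $Q$ on $\Omega_U$, write
$$\mathbb F_{P,Q}v(x)=\int_0^xP(x,y)v(y)\,dy+\int_x^1Q(x,y)v(y)\,dy.$$
Let $f,h_1,h_2$ be continuous and let $P,Q$ be of class $\mathcal C^1$. The closed loop is the partial integro-differential equation (PIDE)
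$$u_t=u_x+f(x)u(0,t)+\mathbb F_{h_1,h_2}u,\qquad u(1,t)=\int_0^1P(1,y)u(y,t)\,dy.\tag{9}$$
As in [1], the transformation of [4] is assumed to have an inverse of the same form:
$$w=(\mathbb I-\mathbb F_{P,Q})u,\qquad u=(\mathbb I+\mathbb F_{R,S})w.\tag{10}$$
The boundary constraints
$$f+P(\cdot,0)-\mathbb F_{P,Q}f=0,\qquad Q(\cdot,1)=0\tag{11}$$
are imposed exactly. Let $F$ and $h$ be the kernels of $\mathbb F_{P,Q}$ and $\mathbb F_{h_1,h_2}$ on the unit square. The residual functions $\delta_1$ and $\delta_2$ are given, on $\Omega_L$ and $\Omega_U$ respectively, by
$$h+F_x+F_y-\int_0^1F(x,s)h(s,y)\,ds.\tag{12}$$
The transformed system is then
$$w_t=w_x+\mathbb Bw,\qquad w(1,t)=0,\qquad\mathbb B=\mathbb F_{\delta_1,\delta_2}(\mathbb I+\mathbb F_{R,S}).\tag{13}$$

### B. Stability Margin

**Proposition 4** (cf. [1, Prop. 5]). *Assume (10) and (11). Let $\Delta_1=\int_{\Omega_L}\delta_1^2$, $\Delta_2=\int_{\Omega_U}\delta_2^2$, $\sigma_1=\int_{\Omega_L}R^2$ and $\sigma_2=\int_{\Omega_U}S^2$. If*
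$$\sqrt{\Delta_1}+\sqrt{\Delta_2}\le\frac{e^{-1}}{1+\sqrt{\sigma_1}+\sqrt{\sigma_2}},\tag{14}$$
*then every solution of (13) satisfies $\|w(t)\|\le e^{2-t}\|w_0\|$.*

*Proof.* By the Cauchy–Schwarz inequality, the norm of an integral operator is at most the $\mathcal L^2$-norm of its kernel. Hence
$$\|\mathbb B\|\le(\sqrt{\Delta_1}+\sqrt{\Delta_2})(1+\sqrt{\sigma_1}+\sqrt{\sigma_2})\le e^{-1}.\tag{15}$$
The semigroup $\mathbb E(t)$ of the target system is the left shift, extended by zero. It is a contraction and vanishes for $t\ge1$. For any $\tau>0$, formula (1) therefore shows that $W=\max_{0\le t\le\tau}e^t\|w(t)\|$ satisfies
$$W\le e\|w_0\|+e^{-1}W\int_0^1e^s\,ds=e\|w_0\|+(1-e^{-1})W.$$
Thus $W\le e^2\|w_0\|$. ∎

### C. Kernel-PIDE as a Convex Optimization Problem

Let $f,h_1,h_2$ be polynomials, and replace $P,Q$ by polynomials $N,M$ of degree at most $d$. Let $d_\delta$ be an even integer with $d_\delta\ge d+1+\max_i\deg h_i$, so that $\deg\delta_i\le d_\delta$. The program of [1, Prop. 6] is
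$$\begin{aligned}\text{minimize: }\ &\gamma_1+\gamma_2\\ \text{subject to: }\ &\begin{bmatrix}2\gamma_i-T_i-s_{2i-1}g_1&\delta_i\\ \delta_i&\gamma_i-s_{2i}g_{i+1}\end{bmatrix}\in\Sigma_s^{2\times2},\quad i=1,2,\\ &\int_{\Omega_L}T_1=\int_{\Omega_U}T_2=0,\quad s_j\in\Sigma_s,\quad\gamma_i\ge0,\quad\text{and (11)},\end{aligned}\tag{16}$$
where $\deg T_i\le2d_\delta$ and $\deg s_j\le d_\delta-2$.

**Proposition 5** (cf. [1, Prop. 6]). *Problem (16) is a semidefinite program. Given $N,M$ satisfying (11) and $\gamma_1,\gamma_2\ge0$, feasible $T_i,s_j$ exist if and only if $\sqrt{\Delta_i}\le\gamma_i$ for $i=1,2$. Thus (16) minimizes exactly the left side of (14).*

*Proof.* All constraints are affine in the unknowns and the Gram matrices. At a feasible point, deleting the terms with $s_j$ leaves a matrix that is positive semidefinite on the corresponding triangle. Its determinant gives $\delta_i^2\le\gamma_i(2\gamma_i-T_i)$. The triangle has area $1/2$, so integration yields $\Delta_i\le\gamma_i^2$.

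Conversely, let $\gamma_i\ge\sqrt{\Delta_i}$ and take all $s_j=0$. If $\gamma_i=0$, then $\delta_i=0$ and $T_i=0$ is feasible. Otherwise $T_i=(2\Delta_i-\delta_i^2)/\gamma_i$ has zero integral, and the matrix in (16) equals
$$\frac1{\gamma_i}\begin{bmatrix}\delta_i\\ \gamma_i\end{bmatrix}\begin{bmatrix}\delta_i&\gamma_i\end{bmatrix}+\frac{2(\gamma_i^2-\Delta_i)}{\gamma_i}\begin{bmatrix}1&0\\0&0\end{bmatrix}\in\Sigma_s^{2\times2}.\qquad∎$$

### D. The Optimal Bound in Operator Norm

A weight is unnecessary for (14), but a suitable one gives the best threshold for $\|\mathbb B\|$. The idea of taking the weight from a Riccati equation is due to Bastin and Coron [11]. The link between Riccati equations and stability radii goes back to [12].

**Proposition 6.** *If $b=\|\mathbb B\|<\pi/2$, then (13) is exponentially stable in $\mathcal L^2$. In particular, (14) may be relaxed to a strict inequality with $\pi/2$ in place of $e^{-1}$.*

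*Proof.* Fix $k\in(b,\pi/2)$. The weight $p(x)=\tan\big(\frac\pi4+k(x-\frac12)\big)$ is positive and continuous on $\Omega$, and $p'=k(1+p^2)$. Along classical solutions, $V=\langle pw,w\rangle$ satisfies
$$\dot V=-p(0)w(0,t)^2-k\left(\|w\|^2+\|pw\|^2\right)+2\langle pw,\mathbb Bw\rangle\le-2(k-b)\|w\|\|pw\|\le-2(k-b)V.$$
Since $V$ is equivalent to $\|w\|^2$, the claim follows by density. ∎

## V. EXAMPLES

### A. Parabolic PDE with Constant Reactivity

For $\epsilon=1$, $\lambda=20$ and $c=0$, the values reported in [1] for the exact inverse kernel are $m_{0,0}=4.19026$ and $\sigma=10$. With these values, the best $\theta$ in (5) tolerates $\overline\delta\approx0.071$. Condition (7), with $\ell\le m_{0,0}+\sigma/2$, tolerates $\overline\delta=0.41$. These figures only compare the two conditions, since a computed kernel must be certified with its own inverse.

### B. Hyperbolic PIDE at the Threshold

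Take $f=0$ and $P=Q=0$, so that $w=u$, and let
$$h(x,y)=\pi\sin(\pi x/2)\cos(\pi y/2).$$
Then $\mathbb B$ is the rank-one operator with kernel $h$, and its norm is $\pi/2$. The function $w=\cos(\pi x/2)$ satisfies $w(1)=0$ and $w_x+\mathbb Bw=0$, so it is a non-zero equilibrium. Hence the bound on $\|\mathbb B\|$ in Proposition 6 cannot be improved.

## VI. CONCLUSIONS

The two stability margins of [1] have been proved under their original hypotheses, with the decay estimates $e^{-\epsilon t}$ and $e^{2-t}$ for the transformed state. The SOS programs have been justified by explicit identities. For polynomial parabolic data with $\underline c>-\epsilon\pi^2/4$, nearly optimal kernels of sufficiently high degree are stabilizing. In the hyperbolic case the test remains a posteriori, as in [1]: the constraints (11), the invertibility (10) and the margin must be checked for the computed kernels.
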